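# A short proof of the existence of pairs of solutions in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typical solutions of a binary perceptron are isolated, but learning algorithms appear to rely on rare solutions that have many others nearby. For the symmetric model, Baldassi, Della Vecchia, Lucibello and Zecchina bounded from above and from below the constraint density up to which two solutions exist at a prescribed distance. Their lower bound rests on a five-dimensional saddle point evaluation in which every power of the system size has to be tracked. Here we obtain the same bounds, for all margins and all distances, by an elementary argument. Once we fix the sites where the members of each pair disagree, the relevant part of the second moment is controlled by four independent sums of fair signs. This also gives an explicit bound on the probability of existence. Moreover, the argument extends to sets of $y$ equidistant solutions.

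## I. INTRODUCTION

The binary perceptron with random patterns is a standard setting in which to relate the geometry of a solution space to the performance of learning algorithms. Replica computations indicate that most of its solutions are isolated, and that efficient algorithms end up in rare regions where solutions are dense [1]. The symmetric variant of Aubin, Perkins and Zdeborová [2] shares this phenomenology and is accessible to moment methods.

As a first rigorous test of this picture, Baldassi, Della Vecchia, Lucibello and Zecchina [3] counted pairs of solutions at normalized distance $x$, adapting a strategy developed for random satisfiability [4, 5]. Their main theorem gives two densities. Above $\alpha_{UB}$, with high probability there is no such pair. Below $\alpha_{LB}$, a pair exists with probability bounded away from zero. Since then, the isolation of typical solutions has been proved [6, 7], and so has the existence of wide connected clusters at low density [8]. Sets of equidistant solutions have been studied by the first moment method, as an obstruction to algorithms [9], and by the replica method [10]. We know of no other proof of the lower bound of ref. [3].

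That proof writes the second moment as a lattice sum, applies Stirling's formula with its prefactors, and compares the sum with an integral. It then changes variables twice and applies Laplace's method in five dimensions, after which the powers of the system size cancel against those of the first moment. The Laplace step presupposes that the maximum is non-degenerate. General theorems on Laplace summation over lattices [11] also require this to be verified.

The purpose of this paper is to do without these steps. We draw two pairs at random and sort the sites into four classes, according to whether each pair agrees or disagrees there. The distance constraints affect only the classes. Within each class, the relative signs of the two pairs are independent and fair. For nearly uncorrelated pairs, the definition of $\alpha_{LB}$ itself bounds the interaction by the squares of the four normalized sums of these signs. The exponential moment of such a square has a one-line bound that does not depend on the size of the class. All other pairs contribute an exponentially small amount, for which crude counting suffices.

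The tools have precedents. Treating small overlaps by a sub-Gaussian estimate and large ones by a rate function is the approach of Perry, Wein and Bandeira to spiked models [12]; see also ref. [13]. Second moment criteria that compare a quadratic form with a relative entropy appear in ref. [14]. We were also guided by Agrawal's bound on the exponential moments of the empirical relative entropy of independent samples [15]. No result of refs. [1–15] is used in the proofs.

In sec. II we define the model and record two elementary facts. In sec. III we prove both bounds of ref. [3]. We find that the probability of existence is asymptotically at least $(1-\alpha/\alpha_{LB})^2$, and we show without numerics that $\alpha_{LB}>0$. In sec. IV we apply the same proof to $y>2$ solutions, for which the lower bounds of ref. [3] were non-rigorous.

## II. SETS OF SOLUTIONS IN THE SYMMETRIC BINARY PERCEPTRON

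### A. Model definition

Fix $K>0$. The patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^M\in\mathbb R^N$ have independent centered Gaussian entries of variance $1/N$. We let $N\to\infty$ with $M/N\to\alpha$. A *solution* is a vector $\mathbf w\in\{\pm1\}^N$ such that $|\mathbf w\cdot\boldsymbol\xi^\mu|\le K$ for every $\mu$.

Fix also $0<x<1$, and put $k=\lfloor Nx\rfloor$ and $x_N=k/N$. We write $\mathcal Z_y$ for the number of ordered $y$-tuples of solutions whose pairwise Hamming distances all equal $k$. The symbols $\mathbb P$ and $\mathbb E$ refer to the patterns.

### B. Box probabilities and counting

Let $\Sigma$ be a positive semidefinite $d\times d$ matrix with unit diagonal. We denote by $B(\Sigma)\in(0,1)$ the probability that a centered Gaussian vector of covariance $\Sigma$ lies in $[-K,K]^d$. If $d$ weight vectors have overlap matrix $\Sigma_{jl}=\mathbf w^j\cdot\mathbf w^l/N$, then they are all solutions with probability $B(\Sigma)^M$.

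The function $B$ is continuous, also at singular matrices. To see this, write the vector as $\Sigma^{1/2}\boldsymbol\gamma$ with $\boldsymbol\gamma$ standard Gaussian. Almost surely no coordinate equals $\pm K$, so dominated convergence applies. Where $\Sigma$ is positive definite, $B$ is smooth, being the integral of a smooth density over a compact box.

We write $H$ for the Shannon entropy, and $H_2(u)=-u\ln u-(1-u)\ln(1-u)$. If $a$ is a distribution on $\ell$ points whose masses are multiples of $1/N$, then [16, Theorem 11.1.3]

$$
(N+1)^{-\ell}\,e^{NH(a)}\le\frac{N!}{\prod_j(Na_j)!}\le e^{NH(a)}. \tag{1}
$$

## III. PAIRS OF SOLUTIONS ($y=2$): PROOF OF THE BOUNDS

### A. Upper bound: the expected number of pairs

Let $f_1(u)$ be the value of $B$ at the $2\times2$ matrix with off-diagonal entry $1-2u$. By eq. (1) and continuity,

$$
\mathbb E[\mathcal Z_2]=2^N\binom Nk f_1(x_N)^M=e^{N[\ln2+H_2(x)+\alpha\ln f_1(x)]+o(N)}. \tag{2}
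$$

Markov's inequality gives the first half of the theorem.

**Upper Bound.** *Let $K>0$ and $0<x<1$. If*

$$
\alpha>\alpha_{UB}(x,K)\equiv-\frac{\ln2+H_2(x)}{\ln f_1(x)},
$$

*then $\mathbb P[\mathcal Z_2>0]\to0$.*

### B. Lower bound: four sums of independent signs

Draw $(\mathbf w^1,\mathbf w^2)$ and $(\tilde{\mathbf w}^1,\tilde{\mathbf w}^2)$ independently and uniformly among all pairs of binary vectors at distance $k$. We denote the average over this draw by $\langle\cdot\rangle$. To site $i$ we attach the three signs

$$
s_i=w_i^1w_i^2,\qquad \tilde s_i=\tilde w_i^1\tilde w_i^2,\qquad t_i=w_i^1\tilde w_i^1 .
$$

The distance constraints involve only $\mathbf s$ and $\tilde{\mathbf s}$, and leave $\mathbf w^1$ and $\tilde{\mathbf w}^1$ free. Hence, *given $\mathbf s$ and $\tilde{\mathbf s}$, the $t_i$ are independent fair signs.*

Let $V_u$ be the set of distributions $a(s,\tilde s,t)$ on $\{\pm1\}^3$ under which the events $s=-1$ and $\tilde s=-1$ both have probability $u$. The union $V=\bigcup_{0\le u\le1}V_u$ is compact. The empirical distribution $\hat a$ of the triples $(s_i,\tilde s_i,t_i)$ belongs to $V_{x_N}$. For $a\in V_u$ we set

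$$
\Sigma(a)=\sum_{s,\tilde s,t}a(s,\tilde s,t)\,vv^{T},\qquad v=(1,\,s,\,t,\,t\tilde s)^T,
$$

and we define two continuous functions on $V$ by

$$
g(a)=\ln B(\Sigma(a))-2\ln f_1(u),\qquad D(a)=\ln2+2H_2(u)-H(a). \tag{3}
$$

The four weights at site $i$ are $w_i^1\,(1,s_i,t_i,t_i\tilde s_i)$, so $\Sigma(\hat a)$ is the overlap matrix of the four vectors. Therefore

$$
\frac{\mathbb E[\mathcal Z_2^2]}{\mathbb E[\mathcal Z_2]^2}=\big\langle e^{Mg(\hat a)}\big\rangle . \tag{4}
$$

Let $a^\star\in V_x$ be the distribution under which $s,\tilde s,t$ are independent and $t$ is fair. For $a\in V_x$ we have $D(a)=\sum a\ln(a/a^\star)$. This is a relative entropy, so it vanishes at $a^\star$ and is positive on the rest of $V_x$.

The threshold of ref. [3] is

$$
\alpha_{LB}(x,K)\equiv\inf\left\{\frac{D(a)}{g(a)}\;:\;a\in V_x,\ g(a)>0\right\} \tag{5}
$$

(Appendix A matches the two notations). It is finite: the distribution with $s=\tilde s$ and $t=1$ has $D=\ln2+H_2(x)$ and $g=-\ln f_1(x)$, so that $\alpha_{LB}\le\alpha_{UB}$. We use the definition in the form

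$$
\alpha_{LB}\,g(a)\le D(a)\qquad\text{for all }a\in V_x. \tag{6}
$$

For each of the four *classes* $c=(s,\tilde s)$, define its mass $n_c$ and its magnetization $m_c$ by

$$
n_c=a(c,+1)+a(c,-1),\qquad m_c=a(c,+1)-a(c,-1).
$$

At $a^\star$ the masses $n_c^\star$ are positive and the vector $m=(m_c)$ vanishes. We shall compare $g$ with

$$
Q(a)=\sum_{c\,:\,n_c>0}\frac{m_c^2}{2n_c}.
$$

**Lemma 1.** *For every $N$ and every $0\le\theta<1$, we have $\langle e^{\theta NQ(\hat a)}\rangle\le(1-\theta)^{-2}$.*

*Proof.* Condition on $\mathbf s$ and $\tilde{\mathbf s}$. A class containing $L\ge1$ sites contributes $T^2/(2L)$ to $NQ(\hat a)$, where $T$ is the sum of its $L$ fair signs $t_i$. With $\gamma$ a standard Gaussian, the Hubbard–Stratonovich identity $e^{z^2/2}=\mathbb E_\gamma e^{\gamma z}$ and the inequality $\cosh z\le e^{z^2/2}$ give

$$
\mathbb E_T\,e^{\theta T^2/(2L)}=\mathbb E_\gamma\cosh^L\!\big(\gamma\sqrt{\theta/L}\big)\le\mathbb E_\gamma\,e^{\theta\gamma^2/2}=(1-\theta)^{-1/2}.
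$$

There are at most four such sums, and they are independent. ∎

**Lemma 2.** *If $0<\beta<\alpha_{LB}$, then $\beta g\le Q$ on some open neighborhood $U$ of $a^\star$ in $V$.*

*Proof.* The two diagonal $2\times2$ blocks of $\Sigma(a)$ depend only on $u$. The off-diagonal block is $\sum_c m_c\,(1,s)^T(1,\tilde s)$, which is linear in $m$. Thus $g(a)=G(u,m)$, where $G$ is smooth near $(x,0)$ because $\Sigma(a^\star)$ is positive definite.

At $m=0$ the two Gaussian pairs are independent, so $G(u,0)=0$. Changing the sign of the second pair preserves the box, so $G(u,-m)=G(u,m)$. Taylor's formula in $m$ and the continuity of the second derivatives now give a fixed quadratic form $A$ such that

$$
G(u,m)=A(m)+o(|m|^2)\qquad\text{as }(u,m)\to(x,0). \tag{7}
$$

There is no need to compute $A$. Given $m\in\mathbb R^4$ and a small $\varepsilon$, the distribution $a(c,t)=(n_c^\star+\varepsilon t m_c)/2$ lies in $V_x$ and satisfies

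$$
g(a)=\varepsilon^2A(m)+o(\varepsilon^2),\qquad
D(a)=\sum_{c,t}a(c,t)\ln\Big(1+\frac{\varepsilon tm_c}{n_c^\star}\Big)=\varepsilon^2\sum_c\frac{m_c^2}{2n_c^\star}+o(\varepsilon^2).
$$

Hence eq. (6) forces $\alpha_{LB}A(m)\le\sum_c m_c^2/(2n_c^\star)$ for every $m$.

Now let $a\to a^\star$ in $V$. Then $n_c\to n_c^\star>0$, and $|m|^2\le2Q(a)$. So eq. (7) gives $\alpha_{LB}\,g(a)\le(1+o(1))\,Q(a)$, and the lemma follows since $\beta<\alpha_{LB}$. ∎

**Proposition 1.** *If $\alpha<\alpha_{LB}$, then*

$$
\limsup_{N\to\infty}\frac{\mathbb E[\mathcal Z_2^2]}{\mathbb E[\mathcal Z_2]^2}\le\Big(1-\frac{\alpha}{\alpha_{LB}}\Big)^{-2}.
$$

*Proof.* Choose $\beta\in(\alpha,\alpha_{LB})$ and take $U$ from Lemma 2. On $U$ we have $Mg\le\theta NQ$ with $\theta=M/(\beta N)\to\alpha/\beta<1$. By Lemma 1, the event $\hat a\in U$ contributes at most $(1-\alpha/\beta)^{-2}+o(1)$ to eq. (4).

On the compact set $V_x\setminus U$, eq. (6) gives

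$$
D-\alpha g\ge(1-\alpha/\alpha_{LB})\,D\ge2\delta
$$

for some $\delta>0$. It follows that $D-(M/N)g\ge\delta$ on $V_{x_N}\setminus U$ for all large $N$. Otherwise a sequence of counterexamples would accumulate at a point of $V_x\setminus U$ where $D-\alpha g\le\delta$.

By eq. (1), each of the at most $(N+1)^8$ possible values $a$ of $\hat a$ has probability

$$
\frac{2^N\,N!\big/\prod_{s,\tilde s,t}\big(Na(s,\tilde s,t)\big)!}{\big[2^N\binom Nk\big]^2}\le(N+1)^4e^{-ND(a)}.
$$

The event $\hat a\notin U$ therefore contributes at most $(N+1)^{12}e^{-\delta N}\to0$. Finally, let $\beta\uparrow\alpha_{LB}$. ∎

The Cauchy–Schwarz inequality, in the Paley–Zygmund form, reads

$$
\mathbb P\Big[\mathcal Z_2\ge\tfrac1N\mathbb E[\mathcal Z_2]\Big]\ge\Big(1-\frac1N\Big)^2\,\frac{\mathbb E[\mathcal Z_2]^2}{\mathbb E[\mathcal Z_2^2]} .
$$

Together with Proposition 1, it proves the second half of the theorem.

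**Lower Bound.** *Let $K>0$ and $0<x<1$. If $\alpha<\alpha_{LB}(x,K)$, then*

$$
\liminf_{N\to\infty}\mathbb P[\mathcal Z_2>0]\ \ge\ \liminf_{N\to\infty}\mathbb P\Big[\mathcal Z_2\ge\tfrac1N\mathbb E[\mathcal Z_2]\Big]\ \ge\ \Big(1-\frac{\alpha}{\alpha_{LB}(x,K)}\Big)^2>0 .
$$

Since $\alpha<\alpha_{LB}\le\alpha_{UB}$, eq. (2) shows that the number of pairs obtained in this way is exponential in $N$.

In ref. [3] the infimum (5) is evaluated numerically. That it is positive can be seen directly. On $V_x$ we have $g\le C|m|^2$ for some constant $C>0$, by eq. (7) when $m$ is small and by the boundedness of $g$ otherwise. Pinsker's inequality gives $D(a)\ge\frac12\|a-a^\star\|_1^2\ge\frac12|m|^2$. Hence

$$
\alpha_{LB}(x,K)\ge\frac1{2C}>0\qquad\text{for all }K>0,\ 0<x<1. \tag{8}
$$

## IV. EXTENSION TO MULTIPLETS ($y>2$)

The argument of sec. III does not depend on the number of classes. Let $y\ge3$ and $0<x\le1/2$. The three distances among any three binary vectors have an even sum, so we must restrict to those $N$ for which $k$ is even.

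Let $S=\{s\in\{\pm1\}^y:s^1=1\}$, a set of $r=2^{y-1}$ column vectors. A multiplet is specified by $\mathbf w^1$ and by the vectors $s_i=w_i^1(w_i^1,\dots,w_i^y)^T\in S$. We call the empirical distribution of the $s_i$ its *profile*.

Fix a distribution $p$ on $S$ with positive masses and with $\sum_sp(s)s^js^l=1-2x$ for all $j\ne l$. For instance, draw $y$ independent signs of mean $\sqrt{1-2x}$ and multiply each of them by the first. In Appendix B we construct profiles $p_N\to p$ whose pairwise distances are exactly $k$.

For a distribution $\pi$ on $S$, put $\Sigma_\pi=\sum_s\pi(s)ss^T$. Let $V_\pi$ be the set of distributions on $S\times S\times\{\pm1\}$ whose first two marginals both equal $\pi$. For $a\in V_\pi$, define $\Sigma(a)$ as before, with $v\in\mathbb R^{2y}$ the concatenation of $s$ and $t\tilde s$, and set

$$
g(a)=\ln B(\Sigma(a))-2\ln B(\Sigma_\pi),\qquad D(a)=\ln2+2H(\pi)-H(a).
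$$

Let $\alpha^y_{LB}(p,K)$ be the infimum of $D/g$ over the points of $V_p$ where $g>0$.

We now count the multiplets of solutions with profile $p_N$, whose number is at most $\mathcal Z_y$. The proof of sec. III B applies with $(\pi,p,p_N)$ in place of $(u,x,x_N)$, for the following reasons.

- The profile leaves $\mathbf w^1$ free, so the $t_i$ are again independent fair signs. There are $r^2$ classes, and the bound of Lemma 1 becomes $(1-\theta)^{-r^2/2}$.
- On $V_p$, the function $D$ is the relative entropy with respect to $a^\star=p(s)p(\tilde s)/2$, whose class masses are positive. The distribution with $s=\tilde s$ and $t=1$ again shows that the threshold is finite.
- The matrix $\Sigma(a)$ has diagonal blocks $\Sigma_\pi$ and off-diagonal block $\sum_cm_c\,s\tilde s^T$. Moreover $\Sigma_p$ is positive definite, because $S$ spans $\mathbb R^y$. The proofs of Lemma 2 and of eq. (8) are therefore unchanged.
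- In Proposition 1, the factor $(N+1)^{12}$ becomes $(N+1)^{2r+2r^2}$.

We arrive at the following statement.

**Lower Bound for multiplets.** *Let $y\ge3$, $K>0$ and $0<x\le1/2$, and let $p$ be as above. Then $\alpha^y_{LB}(p,K)>0$, and for every $\alpha<\alpha^y_{LB}(p,K)$,*

$$
\liminf_{\substack{N\to\infty\\ \lfloor Nx\rfloor\ \mathrm{even}}}\mathbb P[\mathcal Z_y>0]\ \ge\ \Big(1-\frac{\alpha}{\alpha^y_{LB}(p,K)}\Big)^{2^{2y-3}}.
$$

## V. CONCLUSIONS

We have proved the bounds of ref. [3] on pairs of solutions, with the same thresholds and over the same range of parameters. The lower bound needs only an exponential moment of a sum of signs, a second order Taylor expansion and the crude estimate (1). The sizes of the classes, through which the distance constraints act, drop out of Lemma 1. This is why no polynomial prefactor has to be computed, and why the proof carries over to any number of solutions.

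As in ref. [3], existence is obtained with probability bounded away from zero. We have not addressed the numerical observation made there that $\alpha_{LB}$ and $\alpha_{UB}$ coincide on some intervals of $x$. Nor have we bounded $\alpha^y_{LB}$ from below uniformly in $y$ and in small $x$, which would be the next step toward dense regions along this route.

## Appendix A: The threshold in the original notation

The masses $a_0,\dots,a_7$ of ref. [3] are the frequencies of the values of $w_i^1(w_i^2,\tilde w_i^1,\tilde w_i^2)=(s_i,t_i,t_i\tilde s_i)$. They are a relabeling of our $a$, and they range over the same set $V_x$.

That paper then describes $V_x$ by five coordinates. The first four, $\vec q_0$, are the averages of $t$, $t\tilde s$, $ts$ and $ts\tilde s$. The fifth is $\eta=a(-1,-1,+1)$. In these coordinates $H_8(\vec q_0,\eta,x)=H(a)$ and $f_2(\vec q_0,x,K)=B(\Sigma(a))$, and the set called $\tilde V_x^+$ there is $\{a\in V_x:g(a)>0\}$. Thus eq. (5) reads

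$$
\alpha_{LB}(x,K)=\inf_{(\vec q_0,\eta)\in\tilde V_x^+}\frac{\ln2+2H_2(x)-H_8(\vec q_0,\eta,x)}{\ln f_2(\vec q_0,x,K)-2\ln f_1(x,K)},
$$

which is the definition given in ref. [3].

## Appendix B: Profiles with exact distances

This construction is needed only in sec. IV. Let $k$ be even. For $J\subset\{1,\dots,y\}$, let $s_J\in S$ be the vector that has one sign on $J$ and the opposite sign on its complement.

Assign to each non-constant $s\in S$ an even number of sites within $1$ of $Np(s)$. The distance $d_{jl}$ is the total number of sites with $s^j\neq s^l$. It is even and equals $Nx+O(1)$, so $h_{jl}=(k-d_{jl})/2$ is a bounded integer.

We correct these errors with a standard move for the lattice of cuts [17]. Add one site of kind $s_{\{j\}}$ and one of kind $s_{\{l\}}$, and remove one of kind $s_{\{j,l\}}$. This increases $d_{jl}$ by $2$ and changes no other distance. For each $j<l$, perform the move $h_{jl}$ times, or its reverse $|h_{jl}|$ times if $h_{jl}<0$. Then assign the constant vector to all remaining sites.

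Every distance now equals $k$. Every count is $Np(s)+O(1)$, and is therefore positive for large $N$. Dividing the counts by $N$ gives the required profile $p_N$.
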